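# Exactly uniform randomized $p$-values for composite null hypotheses in the binomial model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization reduces the conservativeness of $p$-values for discrete data and composite null hypotheses, but with a fixed number $n$ of observations it cannot remove it. We ask what complete removal costs if the randomization may also call for additional observations. For a one-sided hypothesis in the binomial model, we add a third stage to the two-stage randomized $p$-value of Ochieng, Hoang and Dickhaus. The resulting $p$-value is unbiased and exactly uniform under every parameter value in the null. We then determine how rarely an exactly uniform $p$-value with power against a given alternative can exceed the planned sample size. The smallest probability is $\exp\{-n\mathcal E+o(n)\}$, where $\mathcal E$ is given explicitly by three series. It is strictly larger than the Kullback–Leibler divergence, by a factor which tends to $\pi^2/4$ for close alternatives. The same exponent governs the least possible conservativeness at a fixed sample size, and it yields sharp sample size thresholds for the Schweder–Spjøtvoll estimator.

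*Key words:* Bernoulli factory; conservative tests; error exponent; multiple comparisons; randomized tests; similar tests.

## 1 INTRODUCTION

Many multiple testing procedures work best if the $p$-values of true null hypotheses are uniformly distributed. For count data and one-sided hypotheses, uniformity fails for two reasons: the test statistic is discrete, and the true parameter need not lie on the boundary of the null. The two-stage randomized $p$-value of Ochieng et al. (2023) eliminates the first effect and weakens the second.

No further randomization of the same $n$ Bernoulli observations can eliminate the second effect. Every rejection probability is a polynomial in the success parameter, so it is constant on the null only if it is constant everywhere. In this work, we therefore let the randomization decide whether more observations are taken, and we ask two questions. Can the two-stage $p$-value be made exactly uniform in this way? And how rarely can additional observations be needed?

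### 1.1 Related work

Randomized tests for discrete data go back to Tocher (1950). The corresponding $p$-values were used in multiple testing by Dickhaus et al. (2012), and Habiger and Rudra (2026) studied minimally randomized versions. Randomization for composite nulls was developed by Dickhaus (2013) and Hoang and Dickhaus (2022), and Ochieng et al. (2023) combined the two ideas. These constructions keep the sample size fixed. McCormack (2025) described the algebraic restrictions which a fixed sample size places on power functions in multinomial models.

That further sampling can make an otherwise impossible test possible has been known since Stein (1945). For Bernoulli data, Keane and O'Brien (1994) showed that every continuous $f:[0,1]\to(0,1)$ is the power function of a sequential test. The mere existence of nontrivial tests with constant rejection probability on the null follows from their theorem, without any bound on the cost. Nacu and Peres (2005) and Holtz et al. (2011) related the smoothness of a given $f$ to the tail of the sample size. We instead optimize over all admissible $f$ the probability of exceeding a planned sample size.

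Several of our tools are borrowed. Lemma 1 combines the Poisson estimator (cf. Beskos et al., 2006) with Fourier inversion, and the removal of a small bias by a rarely computed correction follows McLeish (2011) and Rhee and Glynn (2015). Complex-analytic bounds for related extrapolation problems were used by Batenkov et al. (2019) and Polyanskiy and Wu (2019). Passing from an extremal subharmonic function to polynomials by Hörmander's estimate is standard; see, e.g., Berman (2009).

### 1.2 Main contributions

Our first contribution is a three-stage $p$-value which is exactly uniform on the whole null. If $c\le 1/2$ is the constant of the two-stage $p$-value, the third stage is needed with probability at most $4c$. It increases the expected sample size by $O(nc\log(1/c))$ and lowers the power at level $\alpha$ by at most $\alpha$ (Theorem 1).

Our main contribution is the optimal exponent. Let $\theta^*$ be the boundary of the null and $\theta_1>\theta^*$ an alternative. Choose $h,\kappa>0$ such that the angles $\varphi_l=\arctan(\kappa/\sinh lh)$, $l\ge1$, satisfy

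$$\sum_{l\text{ even}} l\varphi_l=\arcsin\sqrt{\theta^*},\qquad \sum_{l\text{ odd}} l\varphi_l=\arcsin\sqrt{\theta_1},\tag{1}$$

and put

$$\mathcal E=\mathcal E(\theta^*,\theta_1)=2\sum_{l\text{ odd}}\left\{lh\coth(lh)\sin^2\varphi_l+\log\cos\varphi_l\right\}.\tag{2}$$

Among exactly uniform $p$-values with nontrivial power at $\theta_1$, the smallest probability of needing more than $n$ observations is $\exp\{-n\mathcal E+o(n)\}$ (Theorem 2). The same expression gives the smallest deviation from uniformity that is possible with $n$ observations. One might expect the Kullback–Leibler divergence $\mathrm{KL}(\theta_1\|\theta^*)$ of Stein's lemma here, but $\mathcal E$ is always larger. For example, $h=1$ and $\kappa=1/2$ give $\theta^*\approx0.128$ and $\theta_1\approx0.313$, with $\mathcal E\approx0.249$ and $\mathrm{KL}\approx0.116$.

### 1.3 Overview of the rest of the material

Section 2 fixes the notation. The three-stage $p$-value is treated in Section 3 and the optimal exponent in Section 4. Section 5 gives consequences for multiple testing, and Section 6 contains a discussion.

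## 2 GENERAL PRELIMINARIES

Let $X_1,X_2,\ldots$ be i.i.d. Bernoulli$(\theta)$ variables, $\theta\in[0,1]$. For a given $\theta^*\in(0,1)$ we test
$$H:\theta\le\theta^*\quad\text{versus}\quad K:\theta>\theta^*.$$
The planned sample size is $n$, and $T=T_n=X_1+\dots+X_n$. A $p$-value $P$ may depend on auxiliary random variables, independent of the data, and on $X_1,\ldots,X_N$, where $N$ is an almost surely finite stopping time. We call $P$

- *valid* if $\mathbb P_\theta(P\le t)\le t$ for all $t\in[0,1]$ and $\theta\in H$,
- *exact* if $\mathbb P_\theta(P\le t)=t$ for all $t\in[0,1]$ and $\theta\in H$,
- *unbiased* if it is valid and $\mathbb P_\theta(P\le t)\ge t$ for all $t\in[0,1]$ and $\theta\in K$.

A bounded statistic $W$ based on the first $n$ observations has the expectation

$$\mathbb E_\theta W=\sum_{j=0}^n b_j\binom nj\theta^j(1-\theta)^{n-j},\qquad b_j=\mathbb E[W\mid T=j].\tag{3}$$

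Let $U,\tilde U$ be independent UNI$[0,1]$ variables. If $T=j$, the first-stage $p$-value is $P_T=\mathbb P_{\theta^*}(T>j)+U\,\mathbb P_{\theta^*}(T=j)$. For $u\in(0,1)$, define $j(u)$ by $\mathbb P_{\theta^*}(T>j(u))<u\le\mathbb P_{\theta^*}(T\ge j(u))$. Then $P_T$ has the density $u\mapsto\ell_{j(u)}(\theta)$, where
$$\ell_j(\theta)=\Big(\frac{\theta}{\theta^*}\Big)^j\Big(\frac{1-\theta}{1-\theta^*}\Big)^{n-j}.$$
The two-stage $p$-value $P^{rand2}$ with constant $c$ equals $P_T/c$ if $P_T<c$, and $\tilde U$ otherwise.

We fix a smooth non-increasing function $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. The letter $C$ denotes constants which may change from line to line and never depend on $n$. We use the following results.

**(R1)** (Markov's inequality.) A polynomial $f$ of degree at most $n$ satisfies $\max_I|f'|\le2n^2|I|^{-1}\max_I|f|$ on any compact interval $I$.

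**(R2)** (Nacu and Peres, 2005, Theorem 2 and Proposition 21.) Let $I\subset(0,1)$ be a closed interval and $f:I\to(0,1)$ real analytic. A coin with success probability $f(p)$ can be simulated from a coin with unknown success probability $p\in I$, with a number of tosses which has exponential tails uniformly in $p$.

**(R3)** (Hörmander, 1990, Theorem 4.4.2.) If $\phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\phi}<\infty$, there is a solution of $\bar\partial u=g$ with $\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}$. The integrals are with respect to area.

## 3 THREE-STAGE RANDOMIZATION

### 3.1 Unbiased estimation from an additional sample

For a compactly supported $G\in C^4(\mathbb R)$, write $\|G\|=\int(|G|+|G^{(4)}|)$.

**Lemma 1.** *Let $a\ge1$. There is a statistic $V$ with $|V|\le\|G\|$ and $\mathbb E_\theta V=G(a\theta)$ for all $\theta\in[0,1]$. It uses a number $N'$ of observations which is independent of the data and satisfies $\mathbb EN'\le3a^2$.*

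*Proof.* We have $G(x)=\int e^{i\xi x}\hat G(\xi)\,d\xi$ with $(1+\xi^4)|\hat G(\xi)|\le\|G\|/(2\pi)$. Draw $\xi$ from the density $\sqrt2/\{\pi(1+\xi^4)\}$, which has second moment one. Put $\nu=a^2(1+\xi^2)$ and $\mu=|\nu+ia\xi|$, so that $\mu-\nu\le1/2$. Draw $N'$ from Poisson$(\mu)$ and let
$$V=\frac{\pi}{\sqrt2}\operatorname{Re}\Big\{(1+\xi^4)\hat G(\xi)\,e^{\mu-\nu}\prod_{l=1}^{N'}\frac{\nu+ia\xi X_l}{\mu}\Big\}.$$
Given $\xi$, the product has expectation $\exp(\nu+ia\xi\theta-\mu)$, which gives $\mathbb E_\theta V=G(a\theta)$. The product has modulus at most one, so $|V|\le\sqrt{e/8}\,\|G\|$. Finally, $\mathbb EN'\le2a^2+1/2$. ∎

Let $v=\theta^*(1-\theta^*)$. For $n\theta^*-1<j\le n$ put
$$d_j=(j-n\theta^*)_+,\qquad a_j=3(\sqrt n+d_j)/v,\qquad \tilde\ell_j(\theta)=\ell_j(\theta)\,\chi\big(a_j(\theta-\theta^*)\big).$$
Thus $\tilde\ell_j=\ell_j$ on $H$.

**Lemma 2.** *There are $n_0$ and $C$, depending only on $\theta^*$, such that for $n\ge n_0$ we have $0\le\tilde\ell_j\le3/2$ on $[0,1]$. Moreover, a coin with success probability $(2-\tilde\ell_j(\theta))/4$ can be simulated from an expected number of at most $Ca_j^2$ observations, under every $\theta$.*

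*Proof.* Write $a=a_j$, $d=d_j$, $y=|\theta-\theta^*|$ and $g=\log\ell_j$. Then $g(\theta^*)=0$, $g'(\theta^*)=(j-n\theta^*)/v$ and $g''\le-n$. Hence $g\le(1-d)y/v-ny^2/2$ for $\theta\le\theta^*$. For $\theta^*\le\theta\le\theta^*+1/a$ we have $g\le dy/v-ny^2/2$ and $dy/v\le1/3$. If $n\ge2/v^2$, it follows that on $[0,\theta^*+1/a]$
$$\ell_j\le e^{1/3}<3/2\qquad\text{and}\qquad \ell_j\le C\exp(-dy/v-ny^2/2).$$

On $[\theta^*/2,\theta^*+1/a]$ we have $|g'|\le C(a+ny)$ and $|g^{(k)}|\le Cn\le Ca^2$ for $2\le k\le4$. For $0\le k\le4$, this gives
$$|\tilde\ell_j^{(k)}|\le Ca^k(1+\sqrt n\,y)^4\ell_j\le Ca^ke^{-ay/3}.$$
On $[0,\theta^*/2]$, the same derivatives are exponentially small in $n$ by (R1), whereas $a\le Cn$. For large $n$ we have $j\ge5$, so $\tilde\ell_j$ extends by zero to a $C^4$ function on $\mathbb R$. The function $G(x)=\tilde\ell_j(x/a)$ therefore satisfies $\|G\|\le C_0$, for a constant $C_0\ge2$.

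Lemma 1 now yields a coin with success probability $p=(1+\tilde\ell_j(\theta)/C_0)/2$, which lies in $[1/2,\,1/2+3/(4C_0)]$. The target probability is a fixed affine function of $p$ with values in $[1/8,1/2]$. The claim follows from (R2) and Wald's identity. ∎

### 3.2 The third stage

Let $0<c\le1/2$. For $u\le c$, the index $j(u)$ is at least a median of $T$ under $\theta^*$. Hence $j(u)>n\theta^*-1$ (Kaas and Buhrman, 1980), and Lemma 2 applies.

If $P_T<c$, we let $P^{rand3}=P_T/c$. Otherwise, we repeat the following round until a proposal is accepted, and $P^{rand3}$ is the accepted proposal.

1. Propose a new UNI$[0,1]$ variable $t$. In the first round, take $t=\tilde U$.
2. With probability $1-\rho$, where $\rho=4c/(1+2c)$, accept $t$ at once.
3. Otherwise, toss the coin of Lemma 2 for $j=j(ct)$, using new observations, and accept $t$ in case of success.

### 3.3 Properties of the proposed $p$-value

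**Theorem 1** (Exactness of the three-stage $p$-value). *Let $n\ge n_0$ and $0<c\le1/2$.*

*(i) $P^{rand3}$ is exact. Under every $\theta\in K$ it has a non-increasing density, so it is unbiased.*

*(ii) For all $\theta$ and $\alpha$, $\ \mathbb P_\theta(P^{rand3}\le\alpha)\ge\mathbb P_\theta(P^{rand2}\le\alpha)-\alpha\,\mathbb P_\theta(P_T\ge c)$.*

*(iii) Outside an event of probability at most $4c\,\mathbb P_\theta(P_T\ge c)$, we have $N=n$ and $P^{rand3}=P^{rand2}$. Moreover, $\mathbb E_\theta N\le n\{1+Cc\log(1/c)\}$, where $C$ depends only on $\theta^*$.*

*Proof.* 1.) A proposal $t$ is accepted with probability
$$1-\rho+\rho\,\frac{2-\tilde\ell_j(\theta)}4=\frac{1-c\tilde\ell_j(\theta)}{1+2c}\ge\frac18,\qquad j=j(ct).$$
Put $Q=\int_0^1c\ell_{j(ct)}(\theta)\,dt=\mathbb P_\theta(P_T<c)$, and define $\tilde Q\le Q$ in the same way with $\tilde\ell$. With $r=(1-Q)/(1-\tilde Q)\le1$, the density of $P^{rand3}$ at $t$ is
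$$c\ell_j+r(1-c\tilde\ell_j)=r+c\ell_j(\theta)\big\{1-r\chi(a_j(\theta-\theta^*))\big\},\qquad j=j(ct).$$
For $\theta\in H$ we have $r=1$ and $\chi=1$, so the density equals one. For $\theta\in K$, both $\ell_j(\theta)$ and the term in braces are non-negative and non-decreasing in $j$. Since $j(ct)$ is non-increasing in $t$, this proves (i).

2.) The two $p$-values agree on $\{P_T<c\}$, and $\mathbb P_\theta(P^{rand2}\le\alpha,\ P_T\ge c)=\alpha\,\mathbb P_\theta(P_T\ge c)$. This proves (ii).

3.) The first claim in (iii) holds because the first proposal is accepted at once with probability $1-\rho\ge1-4c$. Hoeffding's inequality gives $u\le\exp(-2d_{j(u)}^2/n)$, so $a_{j(u)}^2\le Cn\{1+\log(1/u)\}$. One round therefore uses on average at most $C\rho n\int_0^1\{1+\log(1/(ct))\}\,dt\le Cnc\log(1/c)$ observations. The expected number of rounds is at most $8$, and Wald's identity completes the proof. ∎

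Suppose that $c=e^{-nL}$. By Stein's lemma, $\mathbb P_{\theta_1}(P_T<c)$ tends to one for $L<\mathrm{KL}(\theta_1\|\theta^*)$ and to zero for $L>\mathrm{KL}(\theta_1\|\theta^*)$. Theorem 1 thus attains the Kullback–Leibler exponent. We show next that this exponent is never optimal.

## 4 THE PRICE OF EXACT UNIFORMITY

### 4.1 The defining equations

Fix $\theta_1\in(\theta^*,1)$, and write $A=\arcsin\sqrt{\theta^*}$ and $B=\arcsin\sqrt{\theta_1}$, so that $0<A<B<\pi/2$.

**Lemma 3.** *The system (1) has a solution, and every solution satisfies $\kappa<\cosh2h$. If $\theta_1$ varies in a compact subset of $(\theta^*,1)$, the solutions stay in a compact subset of $(0,\infty)^2$. As $\theta_1\downarrow\theta^*$, solutions can be chosen with $h\to0$ and $\kappa/h\sim2(B-A)$.*

*Proof.* For given $h$, the second equation has a unique solution $\kappa$, which is continuous in $(h,B)$. Let $A_h$ be the resulting left-hand side of the first equation. Since $\kappa\le\tan B\sinh h$, we have $A_h\to0$ as $h\to\infty$.

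Now let $h\to0$. From $\varphi_l\le B$ we get $\kappa/\sinh lh\le C\varphi_l$. Multiplying by $l$ and summing over odd $l\le1/h$ gives $\kappa\le Ch^2$. Consequently,
$$B-A_h=\frac\kappa h\sum_{l\ge1}(-1)^{l-1}\frac{lh}{\sinh lh}+O\big((\kappa/h)^3\big)=\frac\kappa h\Big(\frac12+o(1)\Big),$$
which is positive and tends to zero. Both limits are locally uniform in $B\in(0,\pi/2)$. The intermediate value theorem gives all claims except the bound on $\kappa$.

If $\kappa\ge\cosh2h$, then $\tan\varphi_1\tan\varphi_3=\kappa^2/(\sinh^22h-\sinh^2h)>1$. This implies $\varphi_1+\varphi_3>\pi/2$, which contradicts (1). ∎

### 4.2 An extremal function

In the variable $z$ given by $\theta=z^2/(1+z^2)$, the null becomes the segment $J=[-\tan A,\tan A]$. A polynomial (3) with $|b_j|\le1$ becomes $(1+z^2)^{-n}p(z)$, where $|p(z)|\le(1+|z|^2)^n$ on $\mathbb C$. We need to know how far smallness of $p$ on $J$ propagates under this growth bound. The next lemma constructs the relevant region.

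Fix a solution of (1), and let $\mathcal A$ be the annulus $\{0\le\operatorname{Re}w\le h\}/2\pi i\mathbb Z$. We call $\operatorname{Re}w=0$ its inner circle and $\operatorname{Re}w=h$ its outer circle.

**Lemma 4.** *There are a real constant $\gamma$ and functions $Y_0,Y_1$, holomorphic near $\mathcal A$ and real on $[0,h]$, such that $Y_0$ has no zero in $\mathcal A$ and*
$$z=Y_1/Y_0,\qquad D=\log(|Y_0|^2+|Y_1|^2)+\mathcal E-\gamma\operatorname{Re}w$$
*have the following properties.*

*(a) $D=\mathcal E$ on the inner circle. On the outer circle, $D=0$ and $\nabla D=0$.*

*(b) There is a Jordan domain $\Omega$ with $\overline\Omega\cap\mathbb R=[-\tan B,\tan B]$ such that $z$ maps the inner circle onto $J\subset\Omega$, the outer circle bijectively onto $\partial\Omega$, and the interior of $\mathcal A$ conformally onto $\Omega\setminus J$. Moreover, $z(h)=\tan B$ and $z'(h)\ne0$.*

*(c) $0\le D\le\mathcal E$ on $\mathcal A$.*

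*Proof.* 1.) *Construction.* Let $m(s)=1+i\kappa/\sinh s$, so that $m(s+i\pi)=m(-s)$ and $\overline{m(s)}=m(-\bar s)$. Define the meromorphic functions
$$Z_+(w)=\prod_{l\in\mathbb Z}m(w-2lh)^l,\qquad M_+(w)=\prod_{l\in\mathbb Z}m(w-2lh),$$
as well as $Z_-(w)=Z_+(w+i\pi)$ and $M_-(w)=M_+(w+i\pi)$. The products converge because $m(s)-1$ decays exponentially in $|\operatorname{Re}s|$.

Put $\tau=\operatorname{arcosh}\max(1,\kappa)$, which is less than $2h$ by Lemma 3. The poles of $m$ lie in $i\pi\mathbb Z$ and its zeros on $|\operatorname{Re}s|=\tau$. Hence $Z_\pm$ are holomorphic for $\tau-2h<\operatorname{Re}w<2h$. With $w^*=2h-\bar w$, reindexing the products gives

$$Z_\pm(w+2h)=Z_\pm(w)M_\pm(w),\qquad Z_\pm(w)\overline{Z_\pm(-\bar w)}=1,\qquad Z_\pm(w)\overline{Z_\pm(w^*)}=M_\pm(w).\tag{4}$$

We set
$$Y_0=\frac{Z_++Z_-}2,\quad Y_1=\frac{Z_--Z_+}{2i},\quad R=\frac{Z_-}{Z_+},\quad\gamma=2\sum_{l\text{ odd}}l\coth(lh)\sin^2\varphi_l.$$
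Then $|Y_0|^2+|Y_1|^2=(|Z_+|^2+|Z_-|^2)/2$, $z=-i(R-1)/(R+1)$ and $z(w+i\pi)=-z(w)$. On the real axis $Z_-=\overline{Z_+}$, so $Y_0$ and $Y_1$ are real there.

2.) *Proof of (a).* The function $M_+$ is elliptic with periods $2h$ and $2\pi i$, and has two simple poles per period cell, at $0$ and $i\pi$. Since $M_+(i\pi-w)=M_+(w)$, we have, modulo the periods,

$$M_+(w)=M_+(w')\iff w'\equiv w\ \text{ or }\ w'\equiv i\pi-w.\tag{5}$$

The sum $M_++M_-$ has periods $2h$ and $i\pi$ and at most one simple pole per cell. It is therefore constant, equal to $2M_0$ with $M_0=M_+(h)=\prod_{l\text{ odd}}\cos^{-2}\varphi_l$.

Next, consider $\Sigma=M_+Z_+'/Z_++M_-Z_-'/Z_-$. It has period $i\pi$, and (4) gives $\Sigma(w+2h)=\Sigma(w)+M_+'(w)+M_-'(w)=\Sigma(w)$. By (4), $\Sigma$ is holomorphic for $0<\operatorname{Re}w<2h$, and $|Z_\pm|=1$ for $\operatorname{Re}w=0$. So $\Sigma$ also has at most one simple pole per cell, and is constant. Using $|m(s)|^2=1+\kappa^2/\sinh^2s$ for real $s$, we find
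$$\Sigma=M_0\,\frac{d}{d\eta}\log|Z_+(\eta)|^2\Big|_{\eta=h}=\gamma M_0.$$

Since $\mathcal E=\gamma h-\log M_0$, (4) shows that $D$ has the stated boundary values. Write $Z^*_\pm(w)=\overline{Z_\pm(w^*)}$. The two constants say that $Z_+Z_+^*+Z_-Z_-^*=2M_0$ and $Z_+'Z_+^*+Z_-'Z_-^*=\gamma M_0$. Expressing $\gamma/2$ as their quotient, we obtain for $0<\operatorname{Re}w\le h$

$$\frac{\partial D}{\partial w}=\frac{(Z_+'Z_--Z_-'Z_+)\,(\overline{Z_+}Z_-^*-\overline{Z_-}Z_+^*)}{2M_0(|Z_+|^2+|Z_-|^2)}.\tag{6}$$

On the outer circle $w^*=w$, so the second factor vanishes.

3.) *The argument of $R$ on the boundary.* For $s>0$ and $0<y\le1$, let $2\omega(s,y)\in(0,\pi)$ be the argument of
$$\cosh^2s-\kappa^2-y^2+2i\kappa y\sinh s.$$
Then $\omega(lh,1)=\varphi_l$, and $\omega(s,y)$ increases in $y$ whenever $\kappa\le\cosh s$. For $|\xi|<\pi/2$ and $y=\cos\xi$, the number $2\omega(s,y)$ is an argument of $m(s+i\xi)/m(-s-i\xi)$. Collecting factors, we see that $R(i\xi)$ and $R(h+i\xi)$ have the arguments $2A(y)$ and $2B(y)$, where
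$$A(y)=\sum_{l\text{ even}}l\,\omega(lh,y),\qquad B(y)=\sum_{l\text{ odd}}l\,\omega(lh,y).$$
We have $0<A(y)\le A(1)=A$, because $\tau<2h$. We claim that $0<B(y)<\pi/2$. If $\tau\le h$, this follows from $B(y)\le B(1)=B$.

If $\tau>h$, the complex number defining $\omega$ factorizes as $(\sinh(s-\tau)+iy)(\sinh(s+\tau)+iy)$. Therefore
$$\pi-2B(y)=\arctan\frac y{\sigma_0}-\sum_{r\ge1}k_r\arctan\frac y{\sigma_r}.$$
Here $\sigma_0=\sinh(\tau-h)$, and $(\sigma_r,k_r)$ runs through $(\sinh(\tau+h),1)$ and $(\sinh(lh\pm\tau),l)$ for $l=3,5,\ldots$ All $\sigma_r$ exceed $\sigma_0$, because $\tau<2h$.

The ratio $\arctan(y/\sigma_r)/\arctan(y/\sigma_0)$ increases in $y$, since the ratio of the derivatives does, and it tends to $\sigma_0/\sigma_r$ as $y\to0$. Positivity of $\pi-2B(y)$ at $y=1$ thus implies positivity for all $y\in(0,1]$, and also

$$\sum_{r\ge1}k_r\sigma_0/\sigma_r<1.\tag{7}$$

4.) *Proof of (b).* On the inner circle $|R|=1$, so $z(i\xi)=\tan A(\cos\xi)$ for $|\xi|<\pi/2$. By continuity and symmetry, $Y_0\ne0$ on this circle and its image is $J$.

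On the outer circle, $|Z_\pm|^2=M_\pm$ and $|R|^2=2M_0/M_+-1$. By (5), $M_+(h+i\xi)$ is injective on $|\xi|\le\pi/2$, and $M_+'(h)\ne0$. Hence $z$ is injective on this arc, $|R|=1$ only at $\xi=0$, and $z'(h)\neq0$. At $\xi=0$ we have $R=e^{2iB}$ and $z=\tan B$. In particular, $R\ne-1$ on the arc, so $Y_0\ne0$ on the outer circle.

By part 3, $\operatorname{Re}z=2\operatorname{Im}R/|R+1|^2>0$ for $|\xi|<\pi/2$. Since $z(w+i\pi)=-z(w)$, the outer circle is mapped bijectively onto a Jordan curve which meets $\mathbb R$ only at $\pm\tan B$. Let $\Omega$ be its interior.

Now decrease $\kappa$ to zero with $h$ fixed. Both sums in (1) decrease, so the preceding arguments continue to show that $Y_0\ne0$ on $\partial\mathcal A$. The number of zeros of $Y_0$ in $\mathcal A$ is therefore constant, and it is zero because $Y_0\equiv1$ for $\kappa=0$.

Thus $z$ is holomorphic on $\mathcal A$. By the argument principle, it takes each value in $\Omega\setminus J$ once and no value outside $\overline\Omega$. As $z$ is an open map, no interior point is mapped to $\partial\Omega$. Nor is an interior point mapped to $J$, because nearby values would then be taken a second time near the inner circle.

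5.) *Proof of (c).* We show that $D$ has no critical point in the interior of $\mathcal A$. The first factor in the numerator of (6) equals $-2iY_0^2z'\ne0$. At a critical point, the non-zero vectors $(Z_+,Z_-)$ at $w$ and at $w^*$ are therefore proportional, that is, $R(w)=R(w^*)$.

By (4) and $M_++M_-=2M_0$, the value $M_+(w)$ is then real, so it equals $M_+(-\bar w)$. By (5), $\operatorname{Im}w\in\pi/2+\pi\mathbb Z$. By symmetry we may take $w=h-d-i\pi/2$ and $w^*=h+d-i\pi/2$ with $0<d<h$. On this line,
$$R(s-i\pi/2)=\prod_{l\in\mathbb Z}\Big(\frac{\cosh(s-2lh)+\kappa}{\cosh(s-2lh)-\kappa}\Big)^l.$$
For $0<s<2h$, only the factor $l=1$ can be negative or infinite. Comparing its signs at $s=h\pm d$ shows that $d<|h-\tau|$. With $\psi(s)=\log|(\cosh s+\kappa)/(\cosh s-\kappa)|$, we have

$$\log|R(w^*)|-\log|R(w)|=\sum_{l\text{ odd}}l\,\{\psi(lh-d)-\psi(lh+d)\}.\tag{8}$$

If $\tau<h$, all arguments of $\psi$ exceed $\tau$. Since $\psi$ decreases there, (8) is positive.

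If $\tau>h$, we use $\psi(s)=\log|\coth\frac{s-\tau}2|+\log\coth\frac{s+\tau}2$ and
$$\log\coth\frac{x-d}2-\log\coth\frac{x+d}2=2\operatorname{artanh}\frac{\sinh d}{\sinh x},\qquad x>d.$$
Then (8) equals
$$2\sum_{r\ge1}k_r\operatorname{artanh}\frac{\sinh d}{\sigma_r}-2\operatorname{artanh}\frac{\sinh d}{\sigma_0},$$
which is negative by (7) and the convexity of $\operatorname{artanh}$ on $[0,1)$. In both cases $R(w)\ne R(w^*)$.

Hence $D$ attains its extreme values on $\partial\mathcal A$. By (a), its second derivative along the real axis at $w=h$ equals $\Delta D(h)=4|z'(h)|^2/(1+\tan^2B)^2>0$. So $D$ is positive somewhere, which forces $\mathcal E>0$ and gives (c). ∎

Transfer $D$ to the plane by $D_*(z(w))=D(w)$, and put $D_*=0$ outside $\overline\Omega$. By Lemma 4, $D_*$ is well defined and continuous, and equals $\mathcal E$ on $J$. Let
$$\Phi(z)=\log(1+|z|^2)-D_*(z).$$

**Lemma 5.** *The function $\Phi$ is subharmonic on $\mathbb C$ and harmonic on $\Omega\setminus J$. The number $\mathcal E$ does not depend on the chosen solution of (1) and is continuous in $\theta_1$. Moreover, $\mathcal E>\mathrm{KL}(\theta_1\|\theta^*)$, and $\mathcal E/\mathrm{KL}(\theta_1\|\theta^*)\to\pi^2/4$ as $\theta_1\downarrow\theta^*$.*

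*Proof.* 1.) On $\Omega\setminus J$, $\Phi=\gamma\operatorname{Re}w-\mathcal E-2\log|Y_0|$ is harmonic. Let $\phi$ be a test function supported off $J$. Green's formula on $\mathcal A$ has no boundary terms, by Lemma 4(a), and gives $\int D_*\Delta\phi=\int_\Omega\phi\,\Delta\log(1+|z|^2)$. Hence $\Delta\Phi\ge0$ off $J$. Furthermore, $\Phi\ge\log(1+|z|^2)-\mathcal E$ everywhere, with equality on $J$. So the sub-mean inequality holds at the points of $J$, too.

2.) Consider a continuous $D_0:\mathbb C\to[0,\infty]$ such that $\log(1+|z|^2)-D_0$ is subharmonic, $D_0\ge\mathcal E$ on $J$, and $D_0(x)=O((x-\tan B)^2)$ for real $x\to\tan B$. We claim that $D_0=\mathcal E$ on $J$.

Indeed, $D-D_0\circ z$ is subharmonic in $\mathcal A$ and non-positive on $\partial\mathcal A$. If it is not identically zero, it is negative inside. The maximum principle on $h/2\le\operatorname{Re}w\le h$ then bounds it above by $-\delta(h-\operatorname{Re}w)$ for some $\delta>0$. This is impossible, because it is $O((h-w)^2)$ for real $w\uparrow h$.

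By Lemma 4, the function $D_*$ of any solution with a larger value of $\mathcal E$ would be such a $D_0$. So all solutions give the same value, and continuity follows from the compactness in Lemma 3. If $\mathrm{KL}(\theta_1\|\theta^*)\ge\mathcal E$, we could take $D_0(z)=\mathrm{KL}(\theta_1\,\|\,|z|^2/(1+|z|^2))$, for which $\log(1+|z|^2)-D_0=2\theta_1\log|z|+\text{const}$. But this function is not constant on $J$.

3.) For the solutions with $h\to0$ from Lemma 3, we have $\varphi_l\sim\kappa/(lh)$. Dominated convergence in (2) gives
$$\mathcal E\sim(\kappa/h)^2\sum_{l\text{ odd}}l^{-2}\sim\frac{\pi^2}2(B-A)^2,$$
whereas $\mathrm{KL}(\theta_1\|\theta^*)\sim2(B-A)^2$. ∎

### 4.3 A statistic whose mean nearly vanishes on the null

**Lemma 6.** *Let $L<\mathcal E$. For all large $n$, there is a statistic $W_n$ of the first $n$ observations, with values in $[-1/n,1+1/n]$, such that $f_n(\theta)=\mathbb E_\theta W_n$ satisfies*
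$$f_n\ge0\text{ on }[0,1],\qquad f_n\le e^{-nL}\text{ on }H,\qquad f_n\ge1-1/n\text{ on }[\theta_1,1].$$

*Proof.* By continuity, choose $\theta^*<\theta'<\theta''<\theta_1$ and $L'$ with $L<L'<\mathcal E'=\mathcal E(\theta^*,\theta')$. Let $\Omega$ and $\Phi$ belong to $(\theta^*,\theta')$. Put $n'=\lfloor n/2\rfloor$, $b_j^0=\mathbb P(T_{n'}\ge n'\theta''\mid T=j)$ and
$$p_0(z)=\sum_jb_j^0\binom njz^{2j}=(1+z^2)^{n-n'}\sum_{j\ge n'\theta''}\binom{n'}jz^{2j}.$$
With $\vartheta=|z|^2/(1+|z|^2)$, we have
$$\frac{|p_0(z)|}{(1+|z|^2)^n}\le\Big(\frac{|1+z^2|}{1+|z|^2}\Big)^{n-n'}\,\mathbb P_\vartheta(T_{n'}\ge n'\theta'').$$
The first factor is exponentially small off the real axis, and the second one for $\vartheta<\theta''$.

By Lemma 4(b), there is a smooth, compactly supported $\zeta$ which equals one near $\overline\Omega$ and whose support meets $\mathbb R$ only where $\vartheta<\theta''$. By compactness, $|p_0|\le Ce^{-\delta n}(1+|z|^2)^n$ on this support, for some $\delta>0$.

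On the support of $\bar\partial\zeta$ we have $\Phi=\log(1+|z|^2)$. By Lemma 5 and (R3), there is a function $u$ with $\bar\partial u=p_0\,\bar\partial\zeta$ and

$$\int|u|^2e^{-2n\Phi}(1+|z|^2)^{-2}\le Ce^{-2\delta n}.\tag{9}$$

The function $p_1=\zeta p_0-u=\sum_kc_kz^k$ is entire. Since $\Phi\le\log(1+|z|^2)$, it satisfies $\int|p_1|^2(1+|z|^2)^{-2n-2}\le Ce^{-2\delta n}$.

The monomials are orthogonal for this weight. The squared norm of $z^k$ is $\pi/\{(2n+1)\binom{2n}k\}$ for $k\le2n$, and infinite otherwise. So $p_1$ has degree at most $2n$. As $\binom{2n}{2j}\le(n+1)^2\binom nj^2$, the numbers
$$b_j=b_j^0-\operatorname{Re}c_{2j}\Big/\binom nj$$
satisfy $|b_j-b_j^0|\le Cn^{3/2}e^{-\delta n}$. The statistic $b_T$ is therefore exponentially close to taking values in $[0,1]$, and its mean is exponentially close to one on $[\theta_1,1]$.

On $\Omega$, $u=p_0-p_1$ is holomorphic. For $x\in J$ and $\theta=x^2/(1+x^2)$, (3) gives
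$$\mathbb E_\theta b_T=(1+x^2)^{-n}\operatorname{Re}\{u(x)+u(-x)\}/2.$$
Apply the sub-mean inequality for $|u|^2$ on small discs of fixed radius around $\pm x$. By (9), the continuity of $\Phi$ and $\Phi(\pm x)=\log(1+x^2)-\mathcal E'$, we obtain $|\mathbb E_\theta b_T|\le e^{-nL'}$ on $H$ for large $n$.

Finally, carry out this construction for two disjoint subsamples of size $\lfloor n/2\rfloor$, and let $W_n$ be the product of the two statistics. Its mean is a square, and all claims follow. ∎

### 4.4 Optimal $p$-values

**Theorem 2** (The optimal exponent). *Let $0<\theta^*<\theta_1<1$, and let $\mathcal E$ be given by (1) and (2).*

*(i) Let $0<\alpha<\beta<1$. There is a constant $C$ such that, for all large $n$, every $p$-value with $\mathbb P_{\theta_1}(P\le\alpha)\ge\beta$ satisfies*
$$\sup_{\theta\in H}|\mathbb P_\theta(P\le\alpha)-\alpha|+\sup_{\theta\in[0,1]}\mathbb P_\theta(N>n)\ \ge\ e^{-n\mathcal E-C\sqrt n}.$$

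*(ii) Let $L<\mathcal E$. For all large $n$, there is an exact and unbiased $p$-value whose sample size $N\ge n$ is independent of the data and satisfies*
$$\mathbb P(N>n)\le\mathbb E(N-n)\le e^{-nL}.$$
*There is also a valid $p$-value with $N=n$ and $t-\mathbb P_\theta(P\le t)\le e^{-nL}$ for all $t\in[0,1]$ and $\theta\in H$. Both satisfy $\mathbb P_\theta(P\le2/n)\ge1-4/n$ for all $\theta\ge\theta_1$.*

*Proof.* 1.) Denote the left-hand side in (i) by $\varepsilon$. We may assume that $\varepsilon\le(\beta-\alpha)/4$. The function
$$f(\theta)=\mathbb E_\theta\big[(\mathbf 1\{P\le\alpha\}-\alpha)\mathbf 1\{N\le n\}\big]$$
has the form (3) with $|b_j|\le1$. It satisfies $|f|\le\varepsilon$ on $H$ and $f(\theta_1)\ge3(\beta-\alpha)/4$. Consider the holomorphic function
$$F=\sum_jb_j\binom njY_1^{2j}Y_0^{2(n-j)}$$
on $\mathcal A$. We have $|F|\le(|Y_0|^2+|Y_1|^2)^n$. Where $z$ is real, $|F|=(|Y_0|^2+|Y_1|^2)^n|f(\theta(w))|$ with $\theta(w)=z^2/(1+z^2)$.

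By Lemma 4, $|F|\le\varepsilon$ on the inner circle and $|F|\le e^{n(\gamma h-\mathcal E)}$ on the outer circle. Hadamard's three-lines theorem gives, for $0<\eta<h$,
$$|f(\theta(\eta))|\le(\varepsilon e^{n\mathcal E})^{1-\eta/h}e^{-nD(\eta)}\le(\varepsilon e^{n\mathcal E})^{1-\eta/h}.$$
By the Cauchy–Schwarz inequality, $|f'(\theta)|\le\sqrt{n/\{\theta(1-\theta)\}}$. Since $\theta(h)=\theta_1$, the left-hand side is at least $(\beta-\alpha)/2$ at $\eta=h-\delta/\sqrt n$, for a small constant $\delta>0$. This proves (i).

2.) Put $s=2/n$. Given a statistic $W$ with values in $[-s,1+s]$, let $P=sU$ with probability $s+(1-s)W/(1+s)$, and $P=s+(1-s)U$ otherwise. Then

$$\mathbb P_\theta(P\le t)=t+\frac{\mathbb E_\theta W}{1+s}\,\{\min(1,t/s)-t\}.\tag{10}$$

Take $W_n$ and $f_n$ from Lemma 6 for a rate $L'\in(L,\mathcal E)$, where we may assume $L>0$, and put $\varepsilon=e^{-nL'}$. The choice $W=W_n-\varepsilon$ gives the valid $p$-value in (ii).

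3.) For the exact $p$-value, let $\chi_n(\theta)=\chi(n^2(\theta-\theta^*))\chi(-n^2\theta)$. By (R1) and Taylor's formula, $|f_n^{(k)}|\le Cn^{2k}\varepsilon$ on $[-n^{-2},\theta^*+n^{-2}]$ for $0\le k\le4$. Hence $G(x)=(f_n\chi_n)(x/n^2)$ satisfies $\|G\|\le C_1n^2\varepsilon$.

Lemma 1, with $a=n^2$, provides a statistic $V$ with mean $f_n\chi_n$ and $|V|\le C_1n^2\varepsilon$. With probability $\rho=C_1n^3\varepsilon$, compute $V$ from new observations and put $W=W_n-V/\rho$. Otherwise put $W=W_n$.

Then $W\in[-s,1+s]$ and $\mathbb E_\theta W=f_n(1-\chi_n)$. This mean is zero on $H$, non-negative on $K$, and at least $1-1/n$ on $[\theta_1,1]$. By (10), $P$ is exact and unbiased and has the stated power. Finally, $\mathbb E(N-n)\le3n^4\rho\le e^{-nL}$ for large $n$. ∎

## 5 ESTIMATION OF THE PROPORTION OF TRUE NULL HYPOTHESES

Suppose that $H$ is tested in $k$ independent categories with parameters $\theta^{(1)},\ldots,\theta^{(k)}$, using the same type of $p$-value and the planned sample size $n$ in each. For $\lambda\in(0,1)$, the Schweder and Spjøtvoll (1982) estimator of the number $k_0$ of true nulls is $\hat k_0=\#\{i:p_i>\lambda\}/(1-\lambda)$. The true nulls contribute
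$$b=\frac1{1-\lambda}\sum_{i:\,\theta^{(i)}\in H}\{\lambda-\mathbb P_{\theta^{(i)}}(p_i\le\lambda)\}$$
to its bias. For exact $p$-values such as $P^{rand3}$, we have $b=0$. The number of true null $p$-values above $\lambda$ is then exactly $Bin(k_0,1-\lambda)$, wherever the parameters lie in $H$.

**Corollary 1** (Sample size thresholds). *Let $k\to\infty$ and $n/\log k\to\varrho\in(0,\infty)$. Fix $\beta\in(\lambda,1)$, and consider $p$-values with $\mathbb P_{\theta_1}(P\le\lambda)\ge\beta$.*

*(i) If $\varrho>1/\mathcal E$, there are exact $p$-values for which, with probability tending to one uniformly in the parameters, no category needs an additional observation. If $\varrho<1/\mathcal E$, then for any exact $p$-values there are parameters under which this probability tends to zero.*

*(ii) If $\varrho>1/(2\mathcal E)$, there are valid $p$-values with $N=n$ for which $b=o(\sqrt k)$ uniformly in the parameters. If $\varrho<1/(2\mathcal E)$, then $\sup|b|/\sqrt k\to\infty$ for any $p$-values with $N=n$.*

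*Proof.* For the positive statements, apply Theorem 2(ii) with $L$ close to $\mathcal E$. The probability of any additional sampling is at most $ke^{-nL}$, and $|b|\le ke^{-nL}/(1-\lambda)$. For the negative statements, apply Theorem 2(i) with $\alpha=\lambda$, and give all categories a parameter value at which the relevant supremum is attained up to a factor two. ∎

## 6 DISCUSSION

The conservativeness which remains after two-stage randomization can be removed completely by occasional additional sampling. The three-stage $p$-value does so while retaining every two-stage value that arises from $P_T<c$. Theorem 2 identifies the least possible cost on the exponential scale. For close alternatives, the thresholds in Corollary 1 are only about $4/\pi^2\approx41\%$ of those which the Kullback–Leibler exponent would give.

The results have three limitations. First, exactness is unconditional: it averages over the randomization of the sample size, and the usual objections to randomized decisions apply with added force. Second, the constants in Theorem 1 have not been optimized, Theorem 2 is asymptotic, and we have not studied the procedures numerically. Third, the exponent is specific to the binomial model with the full null $[0,\theta^*]$. In group testing with misclassification, the number of positive groups is binomial and our constructions apply. However, the null is then bounded away from zero, so a larger exponent may be attainable. It would be interesting to determine that exponent, as well as the second-order term in Theorem 2.

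## REFERENCES

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35, 015011.

Berman, R. J. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana University Mathematics Journal* 58, 1921–1946.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B* 68, 333–382.

Dickhaus, T. (2013). Randomized $p$-values for multiple testing of composite null hypotheses. *Journal of Statistical Planning and Inference* 143, 1968–1979.

Dickhaus, T., Straßburger, K., Schunk, D., Morcillo-Suarez, C., Illig, T. and Navarro, A. (2012). How to analyze many contingency tables simultaneously in genetic association studies. *Statistical Applications in Genetics and Molecular Biology* 11(4).

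Habiger, J. and Rudra, P. (2026). Minimally discrete and minimally randomized $p$-values. arXiv:2602.18656.

Hoang, A.-T. and Dickhaus, T. (2022). On the usage of randomized $p$-values in the Schweder–Spjøtvoll estimator. *Annals of the Institute of Statistical Mathematics* 74, 289–319.

Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation* 33, 331–363.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 13–18.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4, 213–219.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17, 301–315.

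Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93–115.

Ochieng, D., Hoang, A.-T. and Dickhaus, T. (2023). Multiple testing of composite null hypotheses for discrete data using randomized $p$-values. arXiv:2208.06342.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 1026–1043.

Schweder, T. and Spjøtvoll, E. (1982). Plots of $P$-values to evaluate many tests simultaneously. *Biometrika* 69, 493–502.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics* 16, 243–258.

Tocher, K. D. (1950). Extension of the Neyman–Pearson theory of tests to discontinuous variates. *Biometrika* 37, 130–144.
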